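# Learning with Label Differential Privacy for Arbitrary Bounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazi et al. [9] proved that stochastic convex optimization with $K$ classes can be solved under $\varepsilon$-label differential privacy (LabelDP) with dimension-independent excess risk $\tilde O(K/(\varepsilon\sqrt n))$. We strengthen this bound and remove its convexity and Lipschitz assumptions. For any bounded loss satisfying a mild discretization condition, a non-private guarantee with $s$ samples can be matched, up to a logarithmic factor, by a pure $\varepsilon$-LabelDP learner with $\tilde O(s/\varepsilon)$ samples. The dependence on $K$ is polylogarithmic, and the overhead is optimal in general up to logarithmic factors. The theorem covers convex, strongly convex, non-Euclidean and non-convex problems. Our learner works in the central model, and we make no claim about its running time.

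## 1 Introduction

In many learning tasks, the features of an example are public and only its label is sensitive. *Label differential privacy* (LabelDP) [4, 2] adapts differential privacy (DP) [6] to this situation. A basic question is how many additional samples this protection costs.

Ghazi et al. [9] studied the question for stochastic convex optimization (SCO) with $L$-Lipschitz losses on a Euclidean domain of diameter $D$. For $\varepsilon<1$, they obtained excess population risk $O(DLK\log n/(\varepsilon\sqrt n))$ and proved a lower bound of $\tilde\Omega(DL/\sqrt{\varepsilon n})$. Chua et al. [5] improved the upper bound to $O(DL\sqrt K/(\varepsilon\sqrt n))$, which is optimal in the local model for large $n$. In the central model, Ghazi et al. [10] obtained $\tilde O(DL(\log K\log\frac1\delta)^{1/4}/\sqrt{\varepsilon n})$ for the *empirical* risk under *approximate* DP. All three results rely on convexity and Euclidean geometry.

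For general losses, the closest earlier idea is the reduction of Beimel et al. [2] and Hopkins et al. [11]. One runs a non-private learner on all labelings of $s$ features and privately selects one of the outputs. For excess risk $O(\alpha)$, this recipe uses about $s\log K\cdot(\frac1{\varepsilon\alpha}+\frac1{\alpha^2})$ samples. We remove the polynomial overhead in $1/\alpha$.

**Theorem 1 (Informal).** *Suppose that a loss with values in $[0,1]$ can be learned non-privately from $s$ samples, with excess risk $\alpha$ on every distribution. Then, for any $\varepsilon\in(0,1]$, an $\varepsilon$-LabelDP algorithm achieves excess population risk $O(\alpha\log\frac{\log 2K}{\alpha})$ from $O(\frac s\varepsilon\log^2\frac{Ks}{\varepsilon\alpha})$ samples.*

The formal statement is Theorem 8. For the empirical risk, $O(\frac s\varepsilon\log\frac K\alpha)$ samples suffice (Theorem 7).

The proof begins by giving the learner $s$ true labels as a *hint*. We then repeatedly replace the hint by $s$ synthetic examples, drawn from the distribution that the hint predicts. Each replacement costs $\alpha$ in risk, because the non-private learner works on that distribution too. Our private release ensures that each replacement also shrinks the information in the hint by a constant factor. After logarithmically many replacements, the hint can be dropped. Hints occur only in the analysis.

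Several ingredients come from earlier work. The release is an exponential mechanism [12] whose base measure solves a rate–distortion problem. The optimality conditions of that problem are classical [3], and Mir [13] connected it to DP. The resulting inequality is a form of entropic independence [1]. We handle features with the pinning argument of [14, 16], and we stop using individual examples in the manner of [7]. The idea of obtaining pure DP from a curvature bound and rare input perturbations is due to Zou [19], who followed Fitzsimons [8] in proving a square-root rate for pure-DP query release. Lemma 11 adapts that idea. We prove all the versions that we use.

### 1.1 Applications to Convex and Non-Convex Learning

Theorem 1 gives the following population bounds under pure LabelDP (Section 5). Here $\tilde O$ hides powers of $\log(nK)$.

- For the SCO problem of [9], we get $\tilde O(DL/\sqrt{\varepsilon n})$. Up to logarithms, this improves on [9] by a factor of $K/\sqrt\varepsilon$ and on [5] by a factor of $\sqrt{K/\varepsilon}$.
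- For SCO over an $\ell_1$ ball in $\mathbb R^p$, we get $\tilde O(DL\sqrt{\log(2p)/(\varepsilon n)})$.
- For $\mu$-strongly convex losses, we get $\tilde O(L^2/(\mu\varepsilon n))$. The corresponding bound of [10] is for smooth losses, empirical risk and approximate DP.
- For non-convex classes with Rademacher complexity $\sqrt{d/n}$, we get $\tilde O(\sqrt{d/(\varepsilon n)})$. The generalization bound of [9] scales as $(K/\varepsilon)\sqrt{d/n}$.

The algorithms of [9, 5] remain preferable in some respects. They are local and efficient, and they have fewer logarithmic factors when $K$ and $\varepsilon$ are constants. We also do not improve the logarithmic factors of [10] in the setting studied there.

## 2 Preliminaries

Logarithms are natural unless indicated. Let $K\ge2$ and $\mathcal Z=\mathcal X\times[K]$, and let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a measurable loss. Write
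$$\mathcal L(w,P)=\mathbb E_{z\sim P}\,\ell(w,z),\qquad \phi(P)=\inf_{w\in\mathcal W}\mathcal L(w,P).$$

**Definition 2.1 (LabelDP).** An algorithm $\mathsf A$ is *$\varepsilon$-LabelDP* if $\Pr[\mathsf A(Z)\in E]\le e^\varepsilon\Pr[\mathsf A(Z')\in E]$ for all events $E$ and all datasets $Z,Z'$ that differ only in one label.

**Definition 2.2 (Learnability).** The problem is *$(s,\alpha)$-learnable*, for an integer $s\geq 1$, if some randomized $\mathsf A:\mathcal Z^s\to\mathcal W$ satisfies $\mathbb E_{S\sim P^s}\mathcal L(\mathsf A(S),P)\le\phi(P)+\alpha$ for every distribution $P$.

We make one qualitative assumption throughout.

**Assumption 2 (Discretization).** For every $\zeta>0$, there is a measurable $g:\mathcal X\to\mathcal X$ with finite range such that $|\ell(w,(x,y))-\ell(w,(g(x),y))|\le\zeta$ for all $w,x,y$.

This holds if $\mathcal X$ or $\mathcal W$ is finite. It also holds for uniformly Lipschitz losses on a bounded $\mathcal W\subset\mathbb R^p$: group the features by their rounded losses on a finite net of $\mathcal W$. The size of the range of $g$ never enters our bounds.

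**Lemma 3.** *It suffices to prove Theorems 7 and 8 for finite $\mathcal X,\mathcal W$ and $\alpha\le1/2$, with the excess risk averaged over an arbitrary finitely supported prior that the algorithm knows. In Theorem 7, the features are fixed and the prior is on the labels. In Theorem 8, the prior is on $P$.*

Proofs omitted from the main text appear in the Supplementary Material. From here through Section 4 we work in the setting of Lemma 3, so all random variables take finitely many values. Put
$$J=\left\lceil\log_2\frac{10\log 2K}{\alpha}\right\rceil,\qquad\text{so that}\qquad 4^{-J}\max\{1,\log K\}\le\frac{\alpha^2}{100}.$$

For a random test example $z$ and an observation $G$, define
$$\operatorname{Risk}(G)=\min_{w(\cdot)}\mathbb E\,\ell(w(G),z)=\mathbb E\,\phi(\operatorname{Law}(z\mid G)).$$
Observing more cannot increase this quantity. We write $H$ for entropy and $I$ for mutual information.

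**Lemma 4 (Resampling).** *Suppose the problem is $(s,\alpha)$-learnable, and let $G,U,Y,z$ be jointly distributed. Let $U'$ consist of $s$ i.i.d. draws from $\operatorname{Law}(z\mid G,U)$, made with fresh randomness. Then:*

*(a) $\operatorname{Risk}(G,U')\le\operatorname{Risk}(G,U)+\alpha$.*

*(b) $I(U';Y\mid G)\le s\,I(U;z\mid G)$.*

*(c) $\operatorname{Risk}(G)\le\operatorname{Risk}(G,U)+\sqrt{I(U;z\mid G)}$.*

*Proof.* Let $Q=\operatorname{Law}(z\mid G,U)$ and $\bar Q=\operatorname{Law}(z\mid G)$, so that $\mathbb E\operatorname{KL}(Q\|\bar Q)=I(U;z\mid G)$.

Given $(G,U)$, the pair $(U',z)$ has law $Q^s\otimes Q$. Hence $\mathbb E\,\ell(\mathsf A(U'),z)\le\mathbb E\phi(Q)+\alpha$, which gives (a).

For (b), data processing gives
$$I(U';Y\mid G)\le I(U';U\mid G)\le\mathbb E\operatorname{KL}(Q^s\|\bar Q^s)=s\,I(U;z\mid G).$$

For (c), note that $\phi$ is $1$-Lipschitz in total variation, and apply the inequalities of Pinsker and Jensen. ∎

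## 3 Releasing a Label Model

Our basic mechanism releases a model of the labels. We will show that, once this model is known, a hint can improve label prediction only by carrying a large amount of information about the dataset.

### 3.1 Algorithm: `ModelRelease`

Fix $\tau>0$ and $0<\gamma\le1/(2K)$, and put $\lambda=\log(1/\gamma)$. A *model* is a function $q:\mathcal Z\to[\gamma,1]$ with $\sum_kq(x,k)=1$ for every $x$. For a dataset $Z=(z_1,\dots,z_m)$ and a distribution $\rho$ on models, let
$$\Lambda_q(Z)=\prod_{i=1}^m q(z_i)^\tau,\qquad\Lambda_\rho(Z)=\mathbb E_{q\sim\rho}\Lambda_q(Z).$$

> **Algorithm 1: `ModelRelease`**
>
> **Input:** Dataset $Z\in\mathcal Z^m$
>
> **Parameters:** $\tau,\gamma$, and a prior $\nu$ on $\mathcal Z^m$
>
> 1. Fix a finitely supported $\rho$ that maximizes $\mathbb E_{Z'\sim\nu}\log\Lambda_\rho(Z')$.
> 2. Output $q$ with probability $\rho(q)\Lambda_q(Z)/\Lambda_\rho(Z)$.

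The functions $\Lambda_q$ form a compact set of positive vectors in finite dimension. By Carathéodory's theorem, a finitely supported maximizer exists.

#### 3.1.1 Privacy Analysis

**Lemma 5.** *`ModelRelease` is $2\tau\lambda$-LabelDP.*

*Proof.* The measure $\rho$ does not depend on $Z$. Changing one label multiplies each of $\Lambda_q(Z)$ and $\Lambda_\rho(Z)$ by a factor in $[e^{-\tau\lambda},e^{\tau\lambda}]$. ∎

### 3.2 Optimality of the Released Model

**Lemma 6.** *Let $Z\sim\nu$, let $q$ be the output on $Z$, and let $U$ be jointly distributed with $(Z,q)$ in any way. Let $z=(x,y)$ be the entry of $Z$ at an independent, uniformly random index. Then:*

*(a) $I(U;y\mid x,q)\le \dfrac{I(U;Z\mid q)}{\tau m}+2K\gamma$.*

*(b) If $(x,q)$ has positive probability and $p(k)=\Pr[y=k\mid x,q]$, then for all $k$,*
$$-2K\gamma\le\log q(x,k)-\log\max\{p(k),\gamma\}\le0.$$

*Proof.* Differentiating the objective of Step 1 toward a point mass gives $\mathbb E_\nu[\Lambda_{q'}/\Lambda_\rho]\le1$ for every model $q'$. The left side averages to $1$ over $q'\sim\rho$, so equality holds on the support of $\rho$.

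It follows that the law of $Z$ given $q$ is $\nu_q=\nu\Lambda_q/\Lambda_\rho$, and that $\mathbb E_{\nu_q}[\Lambda_{q'}/\Lambda_q]\le1$ for every $q'$. The variational inequality $\mathbb E_{\nu'}f\le\operatorname{KL}(\nu'\|\nu_q)+\log\mathbb E_{\nu_q}e^f$ now gives, for all $\nu'$ and $q'$,
$$\tau m\;\mathbb E_{Z\sim\nu',\,z}\log\frac{q'(z)}{q(z)}\le\operatorname{KL}(\nu'\|\nu_q).\tag{1}$$

For (a), fix a value of $(q,U)$ and apply (1) with
$$\nu'=\operatorname{Law}(Z\mid q,U),\qquad q'(x,k)=(1-K\gamma)\Pr[y=k\mid x,q,U]+\gamma,$$
taking $q'$ uniform at features of probability zero. Now average over $(q,U)$. The right side becomes $I(U;Z\mid q)$. On the left side,
$$\mathbb E\log q'(z)\ge-H(y\mid x,q,U)-2K\gamma,\qquad\mathbb E\log q(z)\le-H(y\mid x,q).$$
This proves (a).

For (b), take $\nu'=\nu_q$ in (1). This shows that $q(x,\cdot)$ maximizes $\sum_kp(k)\log q'(k)$ over probability vectors with entries at least $\gamma$. The Lagrange conditions give $q(x,k)=\max\{c\,p(k),\gamma\}$ for some $c>0$. Summing over $k$ yields $1-K\gamma\le c\le1$, and (b) follows. ∎

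### 3.3 Empirical Risk Minimization

One release already suffices for the empirical risk.

**Theorem 7.** *There is an absolute constant $C$ for which the following holds. Suppose the problem is $(s,\alpha)$-learnable, with $\alpha\in(0,1/4]$. Let $\varepsilon\in(0,1]$ and $n\ge C\frac s\varepsilon\log\frac K\alpha$. Then some $\varepsilon$-LabelDP algorithm has expected excess empirical risk at most $C\alpha\log\frac{\log2K}\alpha$ on every dataset of size $n$.*

*Proof.* Fix the features and a prior on the labels. Run `ModelRelease` with $\gamma=\alpha^2/(8K)$ and $\tau=\varepsilon/(2\lambda)$. Let $z=(x,y)$ be a uniformly random entry of $Z$, and output $w(q)$, where $w(\cdot)$ attains $\operatorname{Risk}(q)$. Privacy follows from Lemma 5.

For utility, note that $\tau n\ge4s$ when $C$ is large. Let $U_0=Z$, and obtain $U_{j+1}$ from $U_j$ by resampling with $G=q$. Put $\kappa_j=I(U_j;z\mid q)$.

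Since the features are fixed, $x$ is independent of $(q,U_j)$. Hence $\kappa_j=I(U_j;y\mid x,q)$, and in particular $\kappa_0\le\log K$. Lemmas 6(a) and 4(b) give $\kappa_{j+1}\le\kappa_j/4+\alpha^2/4$. Therefore $\kappa_J\le4^{-J}\log K+\alpha^2/3\le\alpha^2$.

By Lemma 4(a) and (c),
$$\operatorname{Risk}(q)\le\operatorname{Risk}(q,Z)+(J+1)\alpha.$$
The left side is the expected empirical risk of the output, and $\operatorname{Risk}(q,Z)$ is the expected minimum empirical risk. ∎

## 4 Application of `ModelRelease`: Multi-Stage Learning

We now prove the main result.

**Theorem 8 (Formal version of Theorem 1).** *There is an absolute constant $C$ for which the following holds. Suppose the problem satisfies Assumption 2 and is $(s,\alpha)$-learnable, with $\alpha\in(0,1/4]$. Let $\varepsilon\in(0,1]$ and*
$$n\ge C\,\frac s\varepsilon\,\log^2\frac{Ks}{\varepsilon\alpha}.$$
*Then there is an $\varepsilon$-LabelDP algorithm whose output $\hat w\in\mathcal W$, on $n$ i.i.d. samples from any $P$, satisfies*
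$$\mathbb E\,\mathcal L(\hat w,P)-\phi(P)\le C\,\alpha\log\frac{\log2K}{\alpha}.$$

Two new difficulties arise. First, a hint can now carry information about the unknown feature distribution. We therefore alternate between revealing features and releasing models, and we need a privacy analysis that does not pay for each stage. Second, the usual generalization bound for DP [18] loses an additive $O(\varepsilon)$, which may be much larger than $\alpha$.

Fix a prior on $P$, and let $Z=(z_1,\dots,z_n)\sim P^n$, with $z_i=(x_i,y_i)$. Set
$$\gamma=\frac{\alpha^2}{nK},\qquad\lambda=\log\frac1\gamma,\qquad\beta=\frac\alpha n,\qquad T=s+8s(J+1),$$
$$r=1+\frac2\varepsilon\Big(12+\log\frac{2K}{\beta\varepsilon}\Big),\qquad\tau=\frac1{4r\lambda}.$$
We have $1/\tau=O(\frac1\varepsilon\log^2\frac{nK}{\varepsilon\alpha})$. For large $C$, the hypothesis on $n$ therefore gives
$$\tau n\ge16s,\qquad n\ge2T\ge32s.\tag{2}$$

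### 4.1 An Ideal Process

We first describe a process that need not be private. Start with an empty transcript $G_0$. In stage $t=1,\dots,T$, reveal $x_t$. Then obtain $q_t$ by running `ModelRelease` on $(z_{t+1},\dots,z_n)$, using as prior the conditional law of these examples given $(G_{t-1},x_t)$. Set $G_t=(G_{t-1},x_t,q_t)$.

Let $\rho_t$ be the measure chosen in Step 1 of this call. It is a fixed function of $(G_{t-1},x_t)$. At arguments of probability zero, define it to be the point mass on the uniform model.

**Lemma 9.** *In the ideal process, with test example $z_n$,*
$$\operatorname{Risk}(G_T)\le\mathbb E\phi(P)+(J+2)\alpha.$$

*Proof.* Call $U$ a *hint at time $u\geq 1$* if:

1. $U$ is independent of $G_T$ given $(Z,G_u)$;
2. the law of $(Z,G_u,U)$ is invariant under permutations of $z_{u+1},\dots,z_n$.

Each release uses fresh randomness and is symmetric in its input. A hint therefore remains a hint at all later times.

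Let $U$ be a hint at time $u\le T-8s$, and put $h=I(U;Z\mid G_u)$. We claim that some $t\in\{u,\dots,u+8s-1\}$ satisfies
$$I(U;z_n\mid G_t)\le\frac h{4s}+2K\gamma.\tag{3}$$

By property 1 and the chain rule, for every $t\ge u$,
$$I(U;G_t\mid G_u)+I(U;Z\mid G_t)=h.$$
Expanding the first term shows that $\sum_{t=u}^{u+8s-1}I(U;x_{t+1}\mid G_t)\le h$. Choose a $t$ whose term is at most $h/(8s)$. By property 2, $I(U;x_n\mid G_t)\le h/(8s)$.

Next, apply Lemma 6(a) conditionally on $(G_{t-1},x_t)$. Property 2 lets us replace the random entry by $z_n$. By (2),
$$I(U;y_n\mid x_n,G_t)\le\frac{I(U;Z\mid G_t)}{\tau(n-t)}+2K\gamma\le\frac h{8s}+2K\gamma.$$
Adding the two bounds proves (3).

Now take $U_0=(y_1,\dots,y_s)$, which is a hint at time $s$ with $h\le s\log K$. Given $U_j$, let $t_j$ be the time supplied by (3), and put $\kappa_j=I(U_j;z_n\mid G_{t_j})$. Obtain $U_{j+1}$ from $U_j$ by resampling with $G=G_{t_j}$. This is a hint at time $t_j$, and Lemma 4(b) shows that it has $h\le s\kappa_j$. The choice of $T$ allows us to define $t_0,\dots,t_J$.

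We get $\kappa_0\le\frac14\log K+2K\gamma$ and $\kappa_{j+1}\le\kappa_j/4+2K\gamma$. Hence
$$\kappa_J\le4^{-J}\log K+\tfrac83K\gamma\le\alpha^2.$$

The pair $(G_{t_0},U_0)$ determines $z_1,\dots,z_s$, so learnability gives $\operatorname{Risk}(G_{t_0},U_0)\le\mathbb E\phi(P)+\alpha$. Each of the $J$ resampling steps adds at most $\alpha$, and extending the transcript cannot increase the risk. Finally, dropping $U_J$ costs at most $\alpha$ by Lemma 4(c). ∎

The released models also move little at the true examples. Let $q_0$ be the uniform model, and define
$$V_t(z)=\sum_{u=1}^t\log^2\frac{q_u(z)}{q_{u-1}(z)}.$$

**Lemma 10.** *In the ideal process, with probability at least $1-\alpha$, we have $V_t(z_i)\le10\lambda^2$ for all $t\le T$ and all $i>t$.*

### 4.2 Algorithm: `MultiRelease`

We modify the ideal process in two ways. An example stops influencing the releases once $V_t$ becomes large. In addition, with small probability an example is given a random label and an exaggerated weight. Define
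$$a_t(q,z)=\bigg[\Big(\frac{q(z)}{q_{t-1}(z)}\Big)^\tau-1\bigg]\cdot\mathbf 1\{V_{t-1}(z)\le10\lambda^2\}.$$

Each log-ratio of models has magnitude at most $\lambda$, and $|e^v-1|\le2|v|$ for $|v|\le1$. So along *every* transcript, and for every $z$,
$$|a_t(q,z)|\le\frac1{2r},\qquad\sum_{t=1}^Ta_t(q_t,z)^2\le4\tau^2\cdot11\lambda^2\le\frac3{r^2}.\tag{4}$$

> **Algorithm 2: `MultiRelease`**
>
> **Input:** Dataset $(x_1,y_1),\dots,(x_n,y_n)$
>
> **Parameters:** The functions $\rho_1,\dots,\rho_T$ of the ideal process
>
> 1. Independently for each $i$, set $(k_i,\omega_i)=(y_i,1)$ with probability $1-\beta$. Otherwise draw $(k_i,\omega_i)$ uniformly from $[K]\times\{-r,r\}$.
> 2. For $t=1$ to $T$, draw $q_t$ with probability proportional to
> $$\rho_t(q)\prod_{i>t}\big(1+\omega_i\,a_t(q,(x_i,k_i))\big),$$
> and set $G_t=(G_{t-1},x_t,q_t)$.
> 3. Output $G_T$.

By (4), every factor in the product lies in $[1/2,3/2]$. We call Algorithm 2 the *full run*. The *held-out run* is the same, except that it sets $\omega_n=0$. Since $T<n$, the held-out run does not depend on $z_n$.

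#### 4.2.1 Privacy Analysis

**Lemma 11.** *Both runs are $\varepsilon$-LabelDP. Moreover, on every dataset, each transcript is at least half as likely in the full run as in the held-out run.*

*Proof.* Fix the features, an index $i$, and arbitrary pairs $(k_j,\omega_j)$ with $|\omega_j|\le r$ for $j\ne i$. The set of possible transcripts does not depend on any of the pairs. Fix one such transcript, and let $N_0>0$ be its probability when $\omega_i=0$.

For $t\le\min\{T,i-1\}$, let $\mu_t$ be the distribution of the stage-$t$ model along this transcript when $\omega_i=0$. For a label $k$, write
$$a_t=a_t(q_t,(x_i,k)),\qquad\bar a_t=\mathbb E_{q\sim\mu_t}a_t(q,(x_i,k)).$$
When $(k_i,\omega_i)=(k,\omega)$, the transcript has probability $N_0e^{F_k(\omega)}$, where
$$F_k(\omega)=\sum_t\big[\log(1+\omega a_t)-\log(1+\omega\bar a_t)\big].$$

For $|\omega|\le r$, (4) gives $F_k''(\omega)\ge-4\sum_ta_t^2\ge-12/r^2$. So $\tilde F(\omega)=F_k(\omega)+6\omega^2/r^2$ is convex on $[-r,r]$ and vanishes at $0$. Comparing slopes gives $-\tilde F(-r)\le r\tilde F(1)\le\tilde F(r)$, and therefore
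$$r\,|F_k(1)|\le\max\{F_k(r),F_k(-r)\}+12.\tag{5}$$

Now draw the $i$th pair as in Step 1. When $y_i=k$, the transcript has probability
$$N_0\big[(1-\beta)e^{F_k(1)}+B\big],\qquad B=\frac\beta{2K}\sum_{k'=1}^K\big(e^{F_{k'}(r)}+e^{F_{k'}(-r)}\big).$$
Note that $B$ does not depend on $y_i$. Put $\Delta=\max_k|F_k(1)|$. There are two cases.

- If $\Delta\le\varepsilon/2$, the bracket varies with $k$ by a factor of at most $e^\varepsilon$. It is also at least $(1-\beta)e^{-1/2}\ge1/2$.
- If $\Delta>\varepsilon/2$, then (5) and the choice of $r$ give
$$B\ge\frac\beta{2K}e^{r\Delta-12}\ge\frac\beta{2K}e^{(r-1)\varepsilon/2-12}\,e^\Delta=\frac{e^\Delta}\varepsilon.$$
The bracket then lies in $[B,(1+\varepsilon)B]$ for every $k$, and $B\ge1$.

Averaging over the other pairs proves privacy. The lower bound of $1/2$ on the bracket, for $i=n$, proves the second claim. ∎

### 4.3 From a Training Example to the Population

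Lemma 9 controls the loss on $z_n$, an example that the process has used. We pass to the population risk by a second use of resampling.

**Lemma 12.** *Fix $P$ and any map $w(\cdot)$ from transcripts to $\mathcal W$. Then*
$$\mathbb E_{\text{held-out}}\,\mathcal L(w(G_T),P)-\phi(P)\le4\big(\mathbb E_{\text{full}}\,\ell(w(G_T),z_n)-\phi(P)\big)+3(J+1)\alpha.$$

*Proof.* Write $G=G_T$ and $z=z_n$. Let $M(g\mid z)$ be the law of $G$ given $z$ in the full run, and let $N(g)$ be its law in the held-out run. Lemma 11 gives $M\ge N/2$. Hence
$$M'(g\mid z)=\tfrac13\big(4M(g\mid z)-N(g)\big)$$
is a probability kernel with $\frac23M\le M'\le\frac43M$. We write $I'$ and $\operatorname{Risk}'$ for quantities under the joint law $P(z)M'(g\mid z)$. Unprimed quantities refer to the full run. Since $N=4M-3M'$, it suffices to prove
$$\operatorname{Risk}'(G)\ge\phi(P)-(J+1)\alpha.\tag{6}$$

*Step 1: an information inequality.* Let $U$ be obtained from $G$ by any fixed channel. We claim that
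$$I'(U;z)\le\frac83\,I(U;z)\le\frac{16}{3n}\,I(U;G)\le\frac8n\,I'(U;G).\tag{7}$$

For the first inequality, let $\operatorname{Ent}(f)=\mathbb E_P[f\log f]-\mathbb E_Pf\log\mathbb E_Pf$. Let $f_u(z)$ be the probability of $U=u$ given $z$ in the full run. Let $c_u$ be a quarter of the probability of $U=u$ in the held-out run. Then $f_u\ge2c_u$, and
$$I(U;z)=\sum_u\operatorname{Ent}(f_u),\qquad I'(U;z)=\frac43\sum_u\operatorname{Ent}(f_u-c_u).$$
The function $2v\log v-(v-c)\log(v-c)$ is convex on $v\ge2c$. So Jensen's inequality gives $\operatorname{Ent}(f_u-c_u)\le2\operatorname{Ent}(f_u)$, as needed.

For the second inequality, note that $z_{T+1},\dots,z_n$ are independent, since $P$ is fixed, and that the full run treats them symmetrically. Thus
$$(n-T)\,I(U;z)\le I(U;z_{T+1},\dots,z_n)\le I(U;G),$$
and $n-T\ge n/2$.

For the third inequality, use $I(U;G)=\min_\sigma\mathbb E_G\operatorname{KL}(\operatorname{Law}(U\mid G)\|\sigma)$ together with $M\le\frac32M'$.

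*Step 2: the initial information.* We show that $\operatorname{KL}(M(\cdot\mid z)\|N)\le36$ for every $z$, which implies $I(G;z)\le36$. By joint convexity, we may fix the dataset and all the pairs $(k_i,\omega_i)$.

In one stage, let $\mu$ be the held-out distribution of the model. The distribution in the full run is $\tilde\mu=\mu\,(1+\omega_na)/(1+\omega_n\mathbb E_\mu a)$, where $a=a_t(\cdot,(x_n,k_n))$. By (4), $\mu\le3\tilde\mu$, and
$$\operatorname{KL}(\tilde\mu\|\mu)\le\chi^2(\tilde\mu\|\mu)\le4r^2\,\mathbb E_\mu a^2\le12r^2\,\mathbb E_{\tilde\mu}a^2.$$
The chain rule and (4) bound the total over all stages by $36$.

*Step 3: resampling.* Work under the primed law. Let $U_0=G$, and let $U_{j+1}$ consist of $s$ draws from $\operatorname{Law}'(z\mid U_j)$. Each $U_j$ is the output of a channel applied to $G$. Put $\kappa_j=I'(U_j;z)$.

Step 2 and the first inequality of (7) give $\kappa_0\le96$. By (7), Lemma 4(b) and (2), we have $\kappa_{j+1}\le(8s/n)\kappa_j\le\kappa_j/4$. Hence $\kappa_J\le\alpha^2$.

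The marginal law of $z$ is still $P$, so the risk with no observation is $\phi(P)$. Lemma 4(a) and (c) now give (6). ∎

*Proof of Theorem 8.* Let $w(\cdot)$ attain $\operatorname{Risk}(G_T)$ in the ideal process, and extend it arbitrarily to other transcripts. Our learner performs the held-out run and outputs $w(G_T)$. It is $\varepsilon$-LabelDP by Lemma 11.

For utility, compare the full run with the ideal process. Suppose that every pair equals $(y_i,1)$ and that $V_{t-1}(z_i)\le10\lambda^2$ for all $i>t$. Then stage $t$ draws $q_t$ with probability proportional to $\rho_t(q)\prod_{i>t}q(z_i)^\tau$, exactly as the ideal process does. By Lemma 10, the two can be coupled to agree except with probability $n\beta+\alpha=2\alpha$.

Averaging over the prior, Lemma 9 therefore gives
$$\mathbb E_{\text{full}}\,\ell(w(G_T),z_n)\le\mathbb E\phi(P)+(J+4)\alpha.$$
Now average Lemma 12 over the prior. The excess population risk of the learner is at most
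$$4(J+4)\alpha+3(J+1)\alpha=(7J+19)\alpha.$$
Lemma 3 completes the proof. ∎

## 5 Rates and a Lower Bound

We now derive the bounds announced in Section 1.1.

**Corollary 13.** *Let $n\ge2$, $\varepsilon\in(0,1]$ and $m=\varepsilon n/\log^2(nK)$. In each setting below, an $\varepsilon$-LabelDP algorithm achieves the excess population risk in the last column. The middle column is the known non-private bound with $s$ samples.*

| Setting | Non-private | $\varepsilon$-LabelDP |
|---|---|---|
| Convex, $L$-Lipschitz, Euclidean diameter $D$ | $O(DL/\sqrt s)$ [15] | $O(DL\log n/\sqrt m)$ |
| Convex, $L$-Lipschitz in $\ell_1$, on an $\ell_1$ ball of radius $D$ in $\mathbb R^p$ | $O(DL\sqrt{\log(2p)/s})$ [15] | $O(DL\log n\sqrt{\log(2p)/m})$ |
| $\mu$-strongly convex, $L$-Lipschitz, Euclidean | $O(L^2/(\mu s))$ [17] | $O(L^2\log n/(\mu m))$ |
| $[0,1]$-valued loss class with worst-case Rademacher complexity at most $\sqrt{d/s}$ for all $s$, where $d\ge1$ | $O(\sqrt{d/s})$, by symmetrization | $O(\log n\sqrt{d/m})$ |

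*Proof.* In the first three rows, subtract $\ell(w_0,z)$ for a fixed $w_0$. This leaves excess risks unchanged, and the range of the loss becomes $O(DL)$. In the third row the diameter is at most $4L/\mu$, so the range is $O(L^2/\mu)$.

Rescale the loss to $[0,1]$ and let $\alpha(s)$ be the rescaled non-private bound. We may assume $\alpha(s)\ge1/s$. Take $s=\lfloor cm\rfloor$ for a small constant $c$. If $s=0$ or $\alpha(s)>1/4$, the claim is trivial. Otherwise $s$, $1/\varepsilon$, $1/\alpha(s)$ and $\log2K$ are all at most $n$. Theorem 8 then applies and gives excess risk $O(\alpha(s)\log n)$. ∎

The result of [9] on public label priors extends in the same way.

**Corollary 14.** *Suppose each $x$ comes with a public set $Y_k^x$ of $k\ge2$ labels, depending measurably on $x$. Then Theorem 8 holds with $K$ replaced by $k$, at an additional excess risk of $2\Pr_{(x,y)\sim P}[y\notin Y_k^x]$.*

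*Proof.* Replace each label outside $Y_k^x$ by the smallest member of $Y_k^x$, and identify $Y_k^x$ with $[k]$. Every distribution of the new problem is a distribution of the old one, so it is $(s,\alpha)$-learnable. Assumption 2 still holds, after splitting the cells of $g$ according to the set $Y_k^x$. The replacement preserves LabelDP, and it moves $P$ by $\Pr[y\notin Y_k^x]$ in total variation. ∎

Finally, the sample overhead cannot be substantially reduced. The next bound is a population version of the construction in [10].

**Proposition 15.** *For all $n\geq1$, $K\geq 2$ and $\varepsilon\in(0,1]$, there is a $1$-Lipschitz linear loss on a Euclidean unit ball for which every $\varepsilon$-LabelDP algorithm has worst-case excess population risk*
$$\Omega\Big(\min\Big\{1,\sqrt{\tfrac{\log K}{\varepsilon n}}\Big\}\Big).$$

This problem is $(s,\alpha)$-learnable with $\alpha=\Theta(1/\sqrt s)$. Whenever $J\alpha$ is below a small constant, the accuracy of Theorem 8 thus requires $n=\Omega(s\log K/(\varepsilon J^2))$. So Theorem 8 is optimal up to logarithmic factors as a statement about all problems. Particular problems, such as binary classification [2], can have smaller overhead.

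## 6 Conclusions and Future Directions

We showed that pure label privacy multiplies the sample complexity of a bounded learning problem by at most $1/\varepsilon$, up to logarithmic factors in the sample size and the risk. Dimension independence for SCO is one consequence.

Three questions remain. First, can the factor $J$ in the risk be removed, and can $\log^2K$ in Theorem 8 be lowered to $\log K$, as it is for the empirical risk? Second, for which problems can the learner be made efficient? Third, our resampling step needs the non-private learner to compete with the whole set from which it outputs. Does the theorem extend to improper learners?

## References

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. STOC, 2022.

[2] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. APPROX-RANDOM, 2013.

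[3] R. Blahut. Computation of channel capacity and rate-distortion functions. IEEE Trans. Inf. Theory, 1972.

[4] K. Chaudhuri, D. Hsu. Sample complexity bounds for differentially private learning. COLT, 2011.

[5] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, C. Zhang. Convex optimization with local label differential privacy: tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

[6] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[7] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[8] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[9] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, C. Zhang. Deep learning with label differential privacy. NeurIPS, 2021.

[10] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On convex optimization with semi-sensitive features. COLT, 2024.

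[11] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. TheoretiCS, 2024.

[12] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[13] D. Mir. Information-theoretic foundations of differential privacy. Foundations and Practice of Security, 2012.

[14] A. Montanari. Estimating random variables from random sparse observations. European Trans. Telecommunications, 2008.

[15] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

[16] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

[18] Y.-X. Wang, J. Lei, S. Fienberg. Learning with differential privacy: stability, learnability and the sufficiency and necessity of ERM principle. JMLR, 2016.

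[19] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

# Supplementary Material

## A Missing Proofs

### A.1 Proof of Lemma 3

Apply Assumption 2 with $\zeta=\alpha$, and let $\mathcal X_0$ be the range of $g$. Choose a finite $\mathcal W_0\subseteq\mathcal W$ whose loss vectors on $\mathcal X_0\times[K]$ approximate all loss vectors within $\alpha$ in the supremum norm. Rounding the output of $\mathsf A$ shows that this finite problem is $(s,2\alpha)$-learnable.

Given an algorithm for the finite problem, run it after applying $g$ to the features. This preserves LabelDP and adds at most $3\alpha$ to the excess population or empirical risk. These changes affect only the constant $C$.

In the finite problem, the $\varepsilon$-LabelDP algorithms form a compact polytope of transition matrices. The excess risk on any fixed instance is an affine function of the matrix. Suppose that every finitely supported prior admits an algorithm with average excess risk at most $b$. By the minimax theorem, every finite set of instances admits one algorithm with excess risk at most $b$ on each of them. By compactness, one algorithm achieves this on all instances.

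For Theorem 7, apply this argument separately to each of the finitely many feature vectors. ∎

### A.2 Proof of Lemma 10

Fix $i\ge2$ and put $T_i=\min\{T,i-1\}$. For $1\le t\le T_i$, let $p_t$ be $\Pr[y_i=k\mid x_i,G_t]$ evaluated at $k=y_i$. It is positive almost surely. For $t\ge2$, let $u_t=\log(p_t/p_{t-1})$.

By symmetry and Lemma 6(b), $\log q_t(z_i)-\log\max\{p_t,\gamma\}$ lies in $[-2K\gamma,0]$. So for $t\ge2$,
$$\Big|\log\frac{q_t(z_i)}{q_{t-1}(z_i)}\Big|\le\min\{|u_t|,\lambda\}+2K\gamma.\tag{8}$$

Bayes' rule gives
$$\frac{p_{t-1}}{p_t}=\frac{\Pr[G_t\mid x_i,G_{t-1}]}{\Pr[G_t\mid z_i,G_{t-1}]},$$
so $\mathbb E[p_{t-1}/p_t\mid z_i,G_{t-1}]\le1$. Also $\mathbb E\,p_1^{-1/2}\le\sqrt K$ by Cauchy–Schwarz. Conditioning stage by stage, we get
$$\sqrt K\ge\mathbb E\bigg[p_1^{-1/2}\prod_{t=2}^{T_i}\frac{1+e^{-u_t}}2\bigg]=\mathbb E\bigg[p_{T_i}^{-1/2}\prod_{t=2}^{T_i}\cosh\frac{u_t}2\bigg]\ge\mathbb E\prod_{t=2}^{T_i}\cosh\frac{u_t}2.$$
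By Markov's inequality, $\sum_t\log\cosh(u_t/2)\le\lambda$ except with probability $\sqrt K\gamma$.

The function $v^{-2}\log\cosh v$ decreases on $v>0$. Also, $\log\cosh(\lambda/2)\ge\lambda/2-\log2\ge\lambda/4$. Together these give $\min\{|u|,\lambda\}^2\le4\lambda\log\cosh(u/2)$ for all $u$. Outside the exceptional event, (8) therefore yields
$$V_{T_i}(z_i)\le\lambda^2+8\lambda^2+8T(K\gamma)^2\le10\lambda^2,$$
where the first term accounts for $t=1$. Since $V_t$ is nondecreasing in $t$ and $n\sqrt K\gamma\le\alpha$, a union bound over $i$ finishes the proof. ∎

### A.3 Proof of Proposition 15

Let $d=\lceil16\varepsilon n/\log K\rceil$ and $\mathcal X=[d]$. Let $\mathcal W$ be the unit ball of $\mathbb R^{d\times K}$, and let $\ell(w,(x,y))=-w_{x,y}$. Draw $\theta$ uniformly from $[K]^d$. Under $P_\theta$, the feature $x$ is uniform and $y=\theta_x$. Then $\phi(P_\theta)=-1/\sqrt d$.

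Condition on the sample features $X$, and let $n_x$ count the occurrences of $x$. Put
$$v_x=\sum_k\mathbb E[\hat w_{x,k}^2\mid X],\qquad h_x=\min\{1,e^{\varepsilon n_x}/K\},$$
so that $\sum_xv_x\le1$. Changing $\theta_x$ changes $n_x$ labels. Group privacy thus gives
$$\mathbb E[\hat w_{x,k}^2\mid X,\theta_x=k]\le e^{\varepsilon n_x}\,\mathbb E[\hat w_{x,k}^2\mid X].$$
Averaging over $k$, and combining with the trivial bound $v_x$, gives $\mathbb E[\hat w_{x,\theta_x}^2\mid X]\le h_xv_x$.

By Markov's inequality, $\Pr[\varepsilon n_x>\frac12\log K]\le1/8$. Hence $\mathbb Eh_x\le1/8+1/\sqrt2<0.92^2$. Cauchy–Schwarz now gives
$$-\mathbb E\,\mathcal L(\hat w,P_\theta)\le\frac1d\,\mathbb E\sum_x\sqrt{h_xv_x}\le\frac1d\sqrt{\sum_x\mathbb Eh_x}\le\frac{0.92}{\sqrt d}.$$
So for some $\theta$, the excess risk is at least $0.08/\sqrt d$. ∎
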